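\documentclass[a4paper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]

\newcommand{\X}{\mathcal X}
\newcommand{\E}{\mathbb E}
\newcommand{\NE}{\operatorname{NE}(\mathcal G)}
\newcommand{\CCE}{\operatorname{CCE}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\head}[1]{\par\medskip\noindent\textbf{#1}}

\title{A Short Proof of Last-Iterate Nash Convergence\\ from Pairwise Comparisons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Barakat (2026) proved that, in ordinal potential games satisfying certain regularity conditions, players who make one noisy comparison per round converge almost surely to the set of Nash equilibria. That proof relies on stochastic approximation theory for projected differential inclusions. We give an elementary proof in discrete time. Near a profile that is not an equilibrium, we apply the regret inequality of projected gradient descent on a short time window and weight each player by the norm of their block of the potential's gradient. The resulting inequality forces the potential to drop, and a classical level-crossing argument finishes the proof. We recover the full theorem without assuming that the potential has a Lipschitz gradient. We also give a short proof of Barakat's characterization of ordinally robust coarse correlated equilibria.
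\end{abstract}

\section{Introduction}

A player who can only rank two of their own actions can still learn in which direction to move. \citet{barakat} builds a learning rule on this observation, comparison-normalized gradient play (CNGP). Each player compares two nearby actions, steps toward the one reported to be better, and projects onto the action set. The main convergence theorem of that paper, Theorem~5.2, states that in ordinal potential games satisfying the conditions recalled below, the last iterate approaches the Nash set almost surely.

Two obstacles prevent the usual one-step descent argument. First, the projection is nonlinear, so an unbiased step becomes biased at the boundary. Second, each player's mean step approximates a normalized gradient, which can be discontinuous where that gradient vanishes. Barakat overcomes both by passing to a set-valued dynamical system in continuous time. Yet neither obstacle arises in the regret analysis of the same algorithm, which suggests a question:
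\begin{quote}
\centering
\emph{Does the regret inequality already contain the last-iterate theorem?}
\end{quote}
It does, when it is applied on short time windows and against nearby comparators. The regret inequality is linear in the noise, which removes the first obstacle. Weighting the players by their gradient norms gives zero weight to those whose direction may be discontinuous, which removes the second.

\subsection{Contributions}

\noindent\textbf{1. An elementary proof of last-iterate convergence.}
We prove every conclusion of \citet[Theorem~5.2]{barakat} under slightly weaker hypotheses (Theorem~\ref{thm:main}). The proof has three short lemmas. Beyond calculus, bounded convergence and nonexpansiveness of projections, it uses only the convergence of $L^2$-bounded martingales.

\head{2. A short proof of the robust equilibrium characterization.}
Independently, we reprove \citet[Theorem~3.1]{barakat} by adding up finitely many equilibrium inequalities and passing to a limit (Theorem~\ref{thm:cce}).

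\subsection{Related Work}

\noindent\textbf{The differential inclusion proof.}
The only earlier proof of the convergence theorem that we know is in \citet[Appendix~E.3.1]{barakat}. It extends the normalized field to an upper hemicontinuous set-valued map and shows that the comparison fields approach its graph. It then computes a dissipation function on tangent cones, proves that this function is semicontinuous, and identifies its zeros through a gradient collinearity lemma. Convergence itself is imported from \citet[Theorem~4.2]{mmm}, whose framework builds on \citet{bhs} and uses compactness of interpolated paths and weak convergence of their derivatives. Our proof constructs no limiting dynamics and imports no stochastic approximation theorem.

\head{Local descent conditions.}
The principle that local descent near non-solutions implies convergence, provided the solution values contain no interval, goes back to \citet{nurminskii}; see also \citet{ns}. \citet{en} use it for stochastic generalized gradient methods, and \citet{ddkl} use a related crossing argument. The last part of our proof is this classical argument, written out in full.

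\head{Regret inequalities and nearby comparators.}
The telescoping inequality in Lemma~\ref{lem:regret} is the standard one for online gradient descent \citep{zinkevich}. Regret on intervals is studied by \citet{hs}, and \citet{sz} use such inequalities to control last iterates in convex optimization. \citet{dd} analyze nonconvex projected stochastic descent by comparing the iterate with a nearby proximal point, and our comparator plays the same role. Their mean step is a subgradient of a single function, which need not hold after player-wise normalization. Our contribution is the weighted window estimate of Lemma~\ref{lem:descent}, which obtains local descent from regret despite this normalization.

\head{Comparison feedback.}
The use of random comparisons to estimate a normalized gradient appears in \citet{saha}. Lemma~\ref{lem:local}(i) adapts the argument of \citet[Proposition~5.1(iii)]{barakat} to a moving base point.

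\section{Games and Comparison-Normalized Gradient Play}
\label{sec:setting}

The model and algorithm are those of \citet{barakat}.

\head{Notation.}
Norms are Euclidean, $\Pi_{\mathcal C}$ is the projection onto a closed convex set $\mathcal C$, and $\mathbb B_d$ and $\mathbb S^{d-1}$ are the closed unit ball and the unit sphere. We set $\kappa_d:=\E|U_1|>0$, where $U_1$ is the first coordinate of a uniform point of $\mathbb S^{d-1}$.

\head{Games and potentials.}
In the game $\mathcal G$, player $i\in[N]:=\{1,\dots,N\}$ has a nonempty compact convex action set $\X_i\subset\mathbb R^{d_i}$ and a cost $J_i$ that is $C^1$ on a neighborhood of $\X:=\prod_i\X_i$. The Nash set $\NE$ consists of the $x\in\X$ such that $x_i$ minimizes $J_i(\cdot,x_{-i})$ over $\X_i$ for every $i$. An \emph{ordinal potential} is a function $\Phi$, also $C^1$ on a neighborhood of $\X$, such that
\begin{equation}\label{eq:potential}
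\sgn\bigl(J_i(a_i,x_{-i})-J_i(b_i,x_{-i})\bigr)
=\sgn\bigl(\Phi(a_i,x_{-i})-\Phi(b_i,x_{-i})\bigr)
\end{equation}
for all $i$, all $a_i,b_i\in\X_i$ and all $x_{-i}\in\X_{-i}:=\prod_{j\ne i}\X_j$.

\head{Feasible comparisons.}
To run the algorithm, each $\X_i$ must have nonempty interior. Fix balls $c_i+\rho_i\mathbb B_{d_i}\subseteq\X_i$ with $\rho:=\min_i\rho_i>0$. For $0<\delta<\rho$, define $\mathsf Q_\delta:\X\to\X$ by
\[
\mathsf Q_\delta(z)_i:=(1-\delta/\rho_i)z_i+(\delta/\rho_i)c_i .
\]
If $x=\mathsf Q_\delta(z)$ and $u\in\mathbb S^{d_i-1}$, then $x_i\pm\delta u\in\X_i$ by convexity. For such $x$, and $U$ uniform on $\mathbb S^{d_i-1}$, put
\[
S_i^\delta(x,u):=\sgn\bigl(J_i(x_i+\delta u,x_{-i})-J_i(x_i-\delta u,x_{-i})\bigr),
\qquad
D_i^\delta(x):=\kappa_{d_i}^{-1}\,\E\bigl[S_i^\delta(x,U)\,U\bigr].
\]

\head{The algorithm.}
Given $z_1\in\X$, stepsizes $\eta_t>0$ and radii $\delta_t\in(0,\rho)$, the profile played in round $t$ is $x_t:=\mathsf Q_{\delta_t}(z_t)$, and
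\begin{equation}\label{eq:cngp}
z_{i,t+1}=\Pi_{\X_i}\bigl(z_{i,t}-\eta_t\widehat D_{i,t}\bigr),
\qquad
\widehat D_{i,t}:=\frac{\xi_{i,t}\,S_i^{\delta_t}(x_t,U_{i,t})}{2\nu_i\kappa_{d_i}}\,U_{i,t}.
\tag{CNGP}
\end{equation}
Conditionally on the history $\mathcal F_t$ before round $t$, the direction $U_{i,t}$ is uniform on $\mathbb S^{d_i-1}$, and $\xi_{i,t}$ is an independent sign that equals $+1$ with probability $\frac12+\nu_i$, where $\nu_i\in(0,\frac12]$. Let $G^2:=\sum_i(2\nu_i\kappa_{d_i})^{-2}$. Since $\xi_{i,t}$ has mean $2\nu_i$ and projections are nonexpansive,
\begin{equation}\label{eq:basic}
\E[\widehat D_{i,t}\mid\mathcal F_t]=D_i^{\delta_t}(x_t),
\qquad \|\widehat D_t\|\le G,
\qquad \|z_{t+1}-z_t\|\le G\eta_t .
\end{equation}

\section{Last-Iterate Nash Convergence from Regret on Short Windows}
\label{sec:main}

\begin{assumption}[Blockwise pseudoconvexity]\label{as:pc}
For all $i$, $x\in\X$ and $y_i\in\X_i$, the inequality $J_i(y_i,x_{-i})<J_i(x)$ implies $\ip{\nabla_iJ_i(x)}{y_i-x_i}<0$.
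\end{assumption}

\begin{assumption}[One-sided nondegeneracy]\label{as:nd}
For all $i$ and $x\in\X$, if $\nabla_iJ_i(x)\ne0$ then $\nabla_i\Phi(x)\ne0$.
\end{assumption}

\begin{assumption}[Stepsizes and radii]\label{as:steps}
$\sum_t\eta_t=\infty$, $\sum_t\eta_t^2<\infty$ and $\delta_t\to0$.
\end{assumption}

\begin{theorem}[Last-iterate convergence; {\citealp[Theorem~5.2]{barakat}}]\label{thm:main}
Let $\mathcal G$ have an ordinal potential $\Phi$ and action sets with nonempty interior. Suppose that Assumptions~\ref{as:pc}--\ref{as:steps} hold and that $\Phi(\NE)$ has empty interior in $\mathbb R$. Then, almost surely, the iterates of \eqref{eq:cngp} satisfy
\[
\Phi(x_t)\text{ converges}\qquad\text{and}\qquad\dist(x_t,\NE)\to0 .
\]
If $\NE$ is finite, then $x_t$ converges almost surely to a random element of $\NE$. In particular, a unique equilibrium is the almost-sure limit of $x_t$.
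\end{theorem}

The original statement also assumes that $\nabla\Phi$ is Lipschitz and that the converse of Assumption~\ref{as:nd} holds. We need neither.

To see the mechanism, suppose the iterates come close to a profile $p\notin\NE$, and let $g=\nabla\Phi(p)$. Near $p$, player $i$'s mean direction multiplied by $\|g_i\|$ is close to $g_i$. Hence the players' one-round regrets against a nearby profile $y$, added with these weights, approximate $\Phi(z_t)-\Phi(y)$. Take $y$ at a small distance $r$ from $p$ in a feasible descent direction. If the potential did not drop during a window of total stepsize $h$, the weighted regret would be at least of order $hr$. But it is at most of order $r^2$, which is smaller when $r$ is a small multiple of $h$. Appendix~\ref{app:main} gives the complete proof.

\section{Robust Coarse Equilibria from a Partition of Unity}
\label{sec:cce}

Write $\widetilde{\mathcal G}\sim_{\rm ord}\mathcal G$ if $\widetilde{\mathcal G}$ is a game on the same action sets whose $C^1$ costs $\widetilde J_i$ satisfy \eqref{eq:potential} with $\widetilde J_i$ in place of $\Phi$. A probability measure $\mu$ on $\X$ is a \emph{coarse correlated equilibrium}, written $\mu\in\CCE(\mathcal G)$, if $\E_\mu[J_i(x)-J_i(y_i,x_{-i})]\le0$ for all $i$ and $y_i\in\X_i$. The next result needs no potential, no interior points, and none of Assumptions~\ref{as:pc}--\ref{as:steps}.

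\begin{theorem}[Robust coarse equilibria; {\citealp[Theorem~3.1]{barakat}}]\label{thm:cce}
A probability measure $\mu$ on $\X$ lies in $\CCE(\widetilde{\mathcal G})$ for every $\widetilde{\mathcal G}\sim_{\rm ord}\mathcal G$ if and only if $\mu(\NE)=1$.
\end{theorem}

We keep Barakat's idea of multiplying a player's cost by a positive function of the opponents' actions. Choosing these multipliers to be soft-min weights, which sum to one, removes the need for conditional distributions, regularity of measures and bump functions. The proof is in Appendix~\ref{app:cce}.

\section{Conclusion and Future Work}

Last-iterate convergence of CNGP follows from the same inequality as its regret bound. The argument is qualitative, because the window length depends on the profile near which it is applied. It would be interesting to find conditions under which this length can be controlled well enough to give rates.

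\subsection*{AI use statement}
An AI model produced the text and proofs of this note. They have not been formally verified.

\begin{thebibliography}{99}

\bibitem[Barakat(2026)]{barakat}
Barakat, A. (2026). Learning in continuous games from pairwise preference feedback. arXiv:2610.05428.

\bibitem[Bena\"im et~al.(2005)]{bhs}
Bena\"im, M., Hofbauer, J., and Sorin, S. (2005). Stochastic approximations and differential inclusions. \emph{SIAM Journal on Control and Optimization}, 44(1):328--348.

\bibitem[Davis and Drusvyatskiy(2018)]{dd}
Davis, D. and Drusvyatskiy, D. (2018). Stochastic subgradient method converges at the rate $O(k^{-1/4})$ on weakly convex functions. arXiv:1802.02988.

\bibitem[Davis et~al.(2020)]{ddkl}
Davis, D., Drusvyatskiy, D., Kakade, S., and Lee, J.~D. (2020). Stochastic subgradient method converges on tame functions. \emph{Foundations of Computational Mathematics}, 20:119--154.

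\bibitem[Ermoliev and Norkin(1998)]{en}
Ermoliev, Y.~M. and Norkin, V.~I. (1998). Stochastic generalized gradient method for solving nonconvex nonsmooth stochastic optimization problems. \emph{Cybernetics and Systems Analysis}, 34(2):196--215.

\bibitem[Hazan and Seshadhri(2009)]{hs}
Hazan, E. and Seshadhri, C. (2009). Efficient learning algorithms for changing environments. In \emph{International Conference on Machine Learning}.

\bibitem[Majewski et~al.(2018)]{mmm}
Majewski, S., Miasojedow, B., and Moulines, E. (2018). Analysis of nonsmooth stochastic approximation: the differential inclusion approach. arXiv:1805.01916.

\bibitem[Nurminski and Shamray(2019)]{ns}
Nurminski, E. and Shamray, N. (2019). Discrete time Lyapunov-type convergence conditions for recurrent sequences in optimization and subgradient method for weakly convex functions. In \emph{MOTOR 2019}, Communications in Computer and Information Science 1090, pages 294--303.

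\bibitem[Nurminskii(1972)]{nurminskii}
Nurminskii, E.~A. (1972). Conditions for the convergence of the algorithms of nonlinear programming. \emph{Kibernetika}, no.~6.

\bibitem[Saha et~al.(2021)]{saha}
Saha, A., Koren, T., and Mansour, Y. (2021). Dueling convex optimization. In \emph{International Conference on Machine Learning}.

\bibitem[Shamir and Zhang(2013)]{sz}
Shamir, O. and Zhang, T. (2013). Stochastic gradient descent for non-smooth optimization: convergence results and optimal averaging schemes. In \emph{International Conference on Machine Learning}.

\bibitem[Williams(1991)]{williams}
Williams, D. (1991). \emph{Probability with Martingales}. Cambridge University Press.

\bibitem[Zinkevich(2003)]{zinkevich}
Zinkevich, M. (2003). Online convex programming and generalized infinitesimal gradient ascent. In \emph{International Conference on Machine Learning}.

\end{thebibliography}

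\appendix

\section{Proofs for Section~\ref{sec:main}: Last-Iterate Nash Convergence}
\label{app:main}

\noindent\textbf{Proof outline.}
Lemma~\ref{lem:local} contains all that we use about the game, and Lemma~\ref{lem:regret} all that we use about the noise. Lemma~\ref{lem:descent} combines them into local descent, from which the theorem follows. The hypotheses of Theorem~\ref{thm:main} are in force throughout.

\subsection{Comparisons near a profile}

\begin{lemma}[Local first-order information]\label{lem:local}
Let $p\in\X$ and $g=\nabla\Phi(p)$, with blocks $g_i$.
\begin{itemize}
\item[(i)] For every $i$, $\|g_i\|\,D_i^\delta(\mathsf Q_\delta(z))\to g_i$ as $(z,\delta)\to(p,0)$ in $\X\times(0,\rho)$.
\item[(ii)] If $p\notin\NE$, then $\ip{g}{y-p}<0$ for some $y\in\X$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) This is trivial if $g_i=0$, so let $g_i\neq0$ and write $x=\mathsf Q_\delta(z)$. By \eqref{eq:potential} and the mean value theorem, $S_i^\delta(x,u)=\sgn\ip{\nabla_i\Phi(\zeta)}{u}$ for some $\zeta\in\X$ with $\|\zeta-x\|\le\delta$. Since $\zeta\to p$, this sign tends to $\sgn\ip{g_i}{u}$ whenever $\ip{g_i}{u}\ne0$, hence for almost every $u$. By bounded convergence,
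\[
D_i^\delta(x)\longrightarrow\kappa_{d_i}^{-1}\,\E\bigl[\sgn(\ip{g_i}{U})\,U\bigr]=g_i/\|g_i\| .
\]
For the equality, note that the expectation is parallel to $g_i$ by reflection symmetry, and that its inner product with $g_i/\|g_i\|$ is $\kappa_{d_i}$.

(ii) By Assumption~\ref{as:pc}, for some player $i$ the set
\[
A:=\{y_i\in\X_i:\ip{\nabla_iJ_i(p)}{y_i-p_i}<0\}
\]
is nonempty. It has nonempty interior, because the interior of $\X_i$ is dense in $\X_i$. For $y_i\in A$, every sufficiently short step from $p_i$ toward $y_i$ lowers $J_i$, and therefore lowers $\Phi$. Thus $\ip{g_i}{y_i-p_i}\le0$ on $A$. Assumption~\ref{as:nd} gives $g_i\ne0$, and $A$ lies in no hyperplane, so the inequality is strict for some $y_i\in A$. Take $y=(y_i,p_{-i})$.
\end{proof}

\subsection{Regret on late intervals}

\begin{lemma}[Pathwise regret inequality]\label{lem:regret}
Almost surely, there are numbers $\varepsilon_s\ge0$ with $\varepsilon_s\to0$ such that, for all $i$, all $y_i\in\X_i$ and all $s\le T$,
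\begin{equation}\label{eq:regret}
\sum_{t=s}^{T}\eta_t\ip{D_i^{\delta_t}(x_t)}{z_{i,t}-y_i}
\le\tfrac12\|z_{i,s}-y_i\|^2+\varepsilon_s .
\end{equation}
\end{lemma}

\begin{proof}
Nonexpansiveness of the projection gives
\[
\eta_t\ip{\widehat D_{i,t}}{z_{i,t}-y_i}
\le\tfrac12\|z_{i,t}-y_i\|^2-\tfrac12\|z_{i,t+1}-y_i\|^2+\tfrac12G^2\eta_t^2 .
\]
Put $M_{i,t}:=D_i^{\delta_t}(x_t)-\widehat D_{i,t}$. After telescoping, the left side of \eqref{eq:regret} is at most
\[
\tfrac12\|z_{i,s}-y_i\|^2+\tfrac12G^2\sum_{t=s}^T\eta_t^2
+\sum_{t=s}^T\eta_t\ip{M_{i,t}}{z_{i,t}}
-\Bigl\langle\sum_{t=s}^T\eta_tM_{i,t},\,y_i\Bigr\rangle .
\]
None of the three series depends on $y_i$. The first converges by Assumption~\ref{as:steps}. By \eqref{eq:basic}, the partial sums of the other two are martingales whose increments are bounded by a constant times $\eta_t$. They are therefore bounded in $L^2$, and an $L^2$-bounded martingale converges almost surely \citep[Section~12.1]{williams}. Since the finitely many sets $\X_i$ are bounded, the Cauchy criterion gives \eqref{eq:regret}.
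\end{proof}

From now on we fix a sample path on which Lemma~\ref{lem:regret} holds. The rest of the proof is deterministic.

\subsection{Descent near a non-equilibrium profile}

\begin{lemma}[The potential drops before it rises]\label{lem:descent}
Suppose that $s_n\to\infty$ and $z_{s_n}\to p\notin\NE$, and let $\beta>\Phi(p)$. Then there is $\gamma<\Phi(p)$ such that, for all large $n$, the sequence $(\Phi(z_t))_{t\ge s_n}$ falls below $\gamma$ without first taking a value $\ge\beta$.
\end{lemma}

\begin{proof}
\emph{Step 1: Choice of comparator and window length.}
Let $g=\nabla\Phi(p)$ and $q(v):=\frac12\sum_i\|g_i\|\,\|v_i\|^2$. Take $y$ from Lemma~\ref{lem:local}(ii). Since $q$ is quadratic, for small enough $\lambda\in(0,1]$ the vector $v:=\lambda(y-p)$ satisfies
\[
a:=-\ip{g}{v}-q(v)>0 .
\]
The comparator will be $p+hv$, which lies in $\X$ for $0<h\le1$. Consider the pairs $(z,\delta)$ with
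\begin{equation}\label{eq:near}
z\in\X,\qquad\|z-p\|\le2Gh,\qquad0<\delta\le h .
\end{equation}
For these pairs $z-p-hv=O(h)$. So Lemma~\ref{lem:local}(i), followed by differentiability of $\Phi$ at $p$, gives
\begin{equation}\label{eq:expand}
\begin{aligned}
\sum_i\|g_i\|\,\ip{D_i^\delta(\mathsf Q_\delta(z))}{z_i-p_i-hv_i}
&=\ip{g}{z-p-hv}+o(h)\\
&=\Phi(z)-\Phi(p)+hq(v)+ah+o(h)
\end{aligned}
\end{equation}
as $h\downarrow0$, uniformly over \eqref{eq:near}. Fix $h\in(0,\min\{1,\rho\})$ so small that, throughout \eqref{eq:near}, we have $\Phi(z)<\beta$ and the last error term has absolute value at most $ah/2$.

\medskip\noindent\emph{Step 2: Weighted regret on the window.}
Let $I_n$ be the shortest interval of integers starting at $s_n$ with $\sum_{t\in I_n}\eta_t\ge h$. It exists because $\sum_t\eta_t=\infty$. By minimality and \eqref{eq:basic}, $\|z_t-z_{s_n}\|\le Gh$ for $t\in I_n$. Hence, for large $n$, the pair $(z_t,\delta_t)$ satisfies \eqref{eq:near} for every $t\in I_n$. In particular, $\Phi(z_t)<\beta$ on $I_n$.

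Apply \eqref{eq:regret} on $I_n$ with comparator $p_i+hv_i$, multiply by $\|g_i\|$, and sum over $i$. By \eqref{eq:expand},
\[
\sum_{t\in I_n}\eta_t\Bigl[\Phi(z_t)-\Phi(p)+hq(v)+\frac{ah}{2}\Bigr]
\le q(z_{s_n}-p-hv)+\varepsilon_{s_n}\sum_i\|g_i\|=:B_n .
\]
Since $B_n\ge0$ and the stepsizes sum to at least $h$, the bracket is at most $B_n/h$ for some $t_n\in I_n$. As $B_n\to h^2q(v)$, it follows that
\[
\limsup_{n\to\infty}\Phi(z_{t_n})\le\Phi(p)-ah/2 .
\]
Take $\gamma:=\Phi(p)-ah/4$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
\emph{Step 1: The potential converges.}
Suppose not. Since $\Phi(\NE)$ has empty interior, we can choose
\[
\liminf_t\Phi(z_t)<\alpha<\beta<\limsup_t\Phi(z_t)
\qquad\text{with}\qquad\alpha\notin\Phi(\NE).
\]
The potential passes from below $\alpha$ to above $\beta$ infinitely often. Starting each passage just after its last value below $\alpha$, we obtain times $s_n\le r_n$ with $s_n\to\infty$ and
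\[
\Phi(z_{s_n-1})<\alpha\le\Phi(z_t)\quad\text{for }s_n\le t\le r_n,
\qquad\Phi(z_{r_n})>\beta .
\]
Along a subsequence, $z_{s_n}\to p\in\X$. By \eqref{eq:basic} and $\eta_t\to0$, also $z_{s_n-1}\to p$. Hence $\Phi(p)=\alpha$, so $p\notin\NE$. But from each time $s_n$ the potential exceeds $\beta$ without first falling below $\Phi(p)$. This contradicts Lemma~\ref{lem:descent}.

\medskip\noindent\emph{Step 2: Every cluster point is an equilibrium.}
A cluster point $p$ of $(z_t)$ satisfies $\Phi(p)=\lim_t\Phi(z_t)$. If $p\notin\NE$, Lemma~\ref{lem:descent} would give $\Phi(z_t)<\gamma<\Phi(p)$ for arbitrarily large $t$, which is impossible. By compactness, $\dist(z_t,\NE)\to0$. Since $\|x_t-z_t\|=O(\delta_t)\to0$ and $\Phi$ is uniformly continuous on $\X$, both conclusions transfer from $z_t$ to $x_t$.

\medskip\noindent\emph{Step 3: Finitely many equilibria.}
Suppose $\NE$ is finite, and let $p_t$ be an equilibrium nearest to $z_t$. Then $\|p_t-z_t\|\to0$ and $\|z_{t+1}-z_t\|\to0$, so $\|p_{t+1}-p_t\|\to0$. Thus $p_t$ is eventually constant, and $x_t$ converges to that equilibrium. The limit is a random variable because it is an almost-sure limit of random variables.
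\end{proof}

\section{Proofs for Section~\ref{sec:cce}: Robust Coarse Equilibria}
\label{app:cce}

\begin{proof}[Proof of Theorem~\ref{thm:cce}]
Equivalent games have the same Nash set. So if $\mu(\NE)=1$, the CCE inequalities of every equivalent game hold pointwise $\mu$-almost everywhere, and hence in expectation.

Conversely, let $\mu$ be a CCE of every equivalent game. Fix a player $i$, a nonempty finite set $F\subseteq\X_i$ and $k>0$. For $y\in F$, define
\[
w_y(x_{-i}):=\frac{e^{-kJ_i(y,x_{-i})}}{\sum_{y'\in F}e^{-kJ_i(y',x_{-i})}} .
\]
Each $w_y$ is positive and $C^1$, so replacing $J_i$ by $w_yJ_i$ gives an equivalent game. Its CCE inequality for the deviation $y$ reads
\[
\E_\mu\bigl[w_y(x_{-i})\,J_i(x)\bigr]\le\E_\mu\bigl[w_y(x_{-i})\,J_i(y,x_{-i})\bigr].
\]
Sum over $y\in F$, using $\sum_yw_y=1$, and let $k\to\infty$. Bounded convergence gives $\E_\mu[J_i(x)]\le\E_\mu[\min_{y\in F}J_i(y,x_{-i})]$. Now let $F$ increase to a countable dense subset of $\X_i$. By continuity and bounded convergence,
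\[
\E_\mu\Bigl[J_i(x)-\min_{y\in\X_i}J_i(y,x_{-i})\Bigr]\le0 .
\]
The integrand is nonnegative, so it vanishes $\mu$-almost everywhere. This holds for each of the finitely many players, so $\mu(\NE)=1$.
\end{proof}

\end{document}
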